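# Counting the critical measures of the information divergence from an exponential family

Claude

*Autonomous unpublished manuscript*

***Abstract*—The first order conditions for maximizing the information divergence from an exponential family on a finite set single out the critical measures. This work asks how many there are. For simplicial families, which include those with statistics in general position, and for almost all reference measures, the critical measures obey Morse inequalities against the multigraded Betti numbers of the Stanley–Reisner ideal of the convex support. For every reference measure, a simplicial family of codimension k ⩾ 1 has at least k+1 local maximizers and 2^{k+1}−2 critical measures, and both bounds are sharp. For polynomial and trigonometric families of even dimension 2m on N ⩾ 2m+2 points, the Morse inequalities are equalities. Their local maximizers correspond bijectively, for every reference measure, to the (m+1)-subsets of the N-cycle without adjacent points.**

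## I. Introduction

Let $Z$ be a set with $N$ elements and $\nu$ a measure that is positive at each of them. Let $f\colon Z\to\mathbb R^d$ be a mapping whose *convex support* $M=\operatorname{conv}f(Z)$ has nonempty interior. The dimension $d$ and the *codimension* $k=N-d-1$ are assumed to be positive. The probability measures (pm's) $P$ with support $s(P)\subseteq A$ form the simplex $\mathcal P_A$. The exponential family $\mathcal E=\mathcal E_{\nu,f}$ consists of the pm's $Q_\theta(z)\propto e^{\langle\theta,f(z)\rangle}\nu(z)$, $\theta\in\mathbb R^d$. Write $D(P\|\nu)=\sum_zP(z)\ln\frac{P(z)}{\nu(z)}$ and $D(P\|\mathcal E)=\inf_\theta D(P\|Q_\theta)$. Ay [2] posed the problem

(A) maximize $D(P\|\mathcal E)$ over $P\in\mathcal P_Z$.

Let $\mathcal K$ be the $k$-dimensional space of signed measures $u$ with $u(Z)=0$ and $\sum_zu(z)f(z)=0$. Let $\mathcal U$ be the set of $u\in\mathcal K$ whose positive and negative parts $u^\pm$ are pm's. Rauh [15] related (A) to the problem

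(B) maximize $\overline D(u\|\nu)=\sum_zu(z)\ln\frac{|u(z)|}{\nu(z)}$ over $u\in\mathcal U$.

Matúš and Rauh [12] proved that $u\mapsto u^+$ is a bijection between the critical measures of the two problems, and also between their local maximizers. Their closing example, the binomial family with three trials, has three local maximizers. It is natural to ask whether this number is forced by $M$, and more generally how many critical measures there must be and on which supports.

Little seems to be known about this. A local maximizer has at most $d+1$ atoms [2], [11], and in codimension one there are two of them [15]. Convex families were treated in [11], and the global maximizers for binomial families in [9]. The general algorithms run through the sign vectors of $\mathcal K$ [15] or the chambers of $M$ [1] and solve a system of equations for each, without knowing in advance whether it has solutions.

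The answer given here is that critical measures are at least as numerous as the syzygies of a monomial ideal attached to $M$, and in some classical families exactly as numerous. Two tools have precedents in the theory of exponential sums. There, Morse theory and related critical equations were used to bound the topology of hypersurfaces from above [5], [4]. The determinant of the form $q_u$ below is Forsgård's cuspidal form [7], which he related to conics when $d=2$.

Section II states four theorems, and Section III recalls the background. Section IV studies critical measures with a prescribed support, and Section V treats rational families. The theorems are proved in Section VI and illustrated in Section VII.

## II. Main results

The *mean* of $P$ is $\mu(P)=\sum_zP(z)f(z)$. The closure $cl(\mathcal E)$ contains exactly one pm $\Pi=\pi_{\mathcal E}P$ with the same mean. A pm $P\notin cl(\mathcal E)$ is *critical* if no one-sided directional derivative of $D(\cdot\|\mathcal E)$ at $P$ is positive. By [10], see [12, Section II], this requires

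$$P=\Pi^{s(P)},\tag{A$_1$}$$

where a superscript denotes conditioning. If $\Pi\in\mathcal E$ then (A₁) is also sufficient. No critical pm has support $Z$.

Call a nonempty set $A\subsetneq Z$ *regular* if $\operatorname{conv}f(A)\cap\operatorname{conv}f(Z\setminus A)$ contains no boundary point of $M$. Near a critical pm with a regular support $A$, the restriction of $D(\cdot\|\mathcal E)$ to $\mathcal P_A$ is smooth. The pm is *nondegenerate* if the Hessian of this restriction is nonsingular, and its *index* is then the number of positive eigenvalues. A nondegenerate critical pm is a local maximizer if and only if its index is zero, see Lemma 1. The measure $\nu$ is *generic* if all critical pm's with regular supports are nondegenerate. In that case, $c_{i,A}$ denotes the number of critical pm's with support $A$ and index $i$.

Let $\Sigma_A$ be the union of the faces $F$ of $M$ with $f^{-1}(F)\subseteq A$. Fix a field $\mathbb F$ and put

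$$\beta_{i,A}=\dim\tilde H^{|A|-i-2}(\Sigma_A;\mathbb F),$$

where $\tilde H^{-1}(\emptyset;\mathbb F)=\mathbb F$. These numbers do not depend on $\nu$.

**Theorem 1.** *For any $f$, almost all $\nu$ are generic. Let $A$ be regular. If some $\beta_{i,A}$ is nonzero then $A$ is the support of a critical pm for every $\nu$. For generic $\nu$, the numbers $c_{i,A}$ are finite and*

$$\sum\nolimits_i(c_{i,A}-\beta_{i,A})\,t^i=(1+t)\,\rho(t)\tag{1}$$

*for a polynomial $\rho$ with nonnegative coefficients. In particular, $c_{i,A}\geqslant\beta_{i,A}$.*

The family is *simplicial* if, for each proper face $F$ of $M$, the points $f(z)$, $z\in f^{-1}(F)$, are distinct and affinely independent. This holds for almost all $f$. All nonempty proper subsets of $Z$ are then regular, so Theorem 1 covers all critical pm's.

For a simplicial family, the sets $f^{-1}(F)$, including $\emptyset$, form a simplicial complex $\Delta$ on $Z$. Its Stanley–Reisner ideal $I_\Delta\subset\mathbb F[x_z:z\in Z]$ is generated by the monomials $\prod_{z\in A}x_z$, where $A$ runs through the minimal non-faces. By Hochster's formula [13, Corollary 5.12], $\beta_{i,A}$ is the number of minimal $i$-th syzygies of $I_\Delta$ in degree $A$. Thus generators force local maximizers, relations force critical pm's of index one, and so on.

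**Theorem 2.** *Let $\mathcal E$ be simplicial. For every $\nu$, each minimal non-face of $\Delta$ is the support of a local maximizer, and there are at least $k+1$ local maximizers and at least $2^{k+1}-2$ critical pm's. For generic $\nu$ and $0\leqslant i<k$, at least $\binom{k+1}{i+1}$ critical pm's have index $i$. For all $d,k\geqslant1$ there is a simplicial family that attains all these bounds.*

The hypothesis cannot be dropped, see Section VII.

Let $V$ be the space of functions spanned by $1$ and the coordinates of $f$. Suppose that $Z\subset\mathbb R$ and that $w$ is a real polynomial of degree at most $d$, positive on $Z$. The family is *rational with denominator $w$* if $V$ consists of the functions $p/w$ with $\deg p\leqslant d$. Such a family is simplicial, because any $d+1$ of the points $f(z)$ are affinely independent. The denominator $w=1$ gives the polynomial families, $f(z)=(z,\dots,z^d)$. After the half-angle substitution, $w=(1+x^2)^m$ and $d=2m$ give the families on finite subsets of a circle where $V$ consists of the trigonometric polynomials of degree at most $m$.

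Arrange $Z$ in a cycle by increasing order, the largest point being adjacent to the smallest. Let $a(A)$ be the number of maximal arcs of a nonempty set $A\subsetneq Z$.

**Theorem 3.** *Let $\mathcal E$ be rational with a denominator that is nonnegative on $\mathbb R$, and let $m=\lfloor d/2\rfloor$. For every $\nu$, there are finitely many critical pm's, and each local maximizer has $m+1$ or $d-m+1$ atoms. If $d=2m$ then the following also holds.*

*(i) For every $\nu$, the mapping $P\mapsto s(P)$ is a bijection from the local maximizers onto the $(m+1)$-subsets of $Z$ without adjacent points. Their number is $\frac{N}{m+1}\binom{N-m-2}{m}$.*

*(ii) For every $\nu$, at most $\binom{a(A)-1}{m}$ critical pm's have support $A$. For generic $\nu$ this bound is attained, all these pm's have index $|A|-m-1$, and $c_{i,A}=\beta_{i,A}$ for all $i$. The total number of critical pm's is then*

$$2\sum_{a>m}\binom N{2a}\binom{a-1}m.\tag{2}$$

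The rigidity in Theorem 3 is not a consequence of the combinatorics of $M$ alone. The families in the next theorem have the same complex $\Delta$.

**Theorem 4.** *Let $d=2m$ and $k\geqslant2$. Assume that $\mathcal E$ is rational with a denominator that takes a negative value on $\mathbb R$. Alternatively, assume that $d=2$ and $f$ maps $Z$ bijectively onto the vertices of a polygon that is inscribed in no ellipse and no parabola. Then the number of critical pm's exceeds* (2) *for all generic $\nu$ in a nonempty open set.*

Polygons inscribed in an ellipse or a parabola give rational families with $w=1+x^2$ or $w=1$. Hence, among the rational families of even dimension and among the polygons, Theorems 3 and 4 decide exactly when the Morse inequalities are equalities for all generic $\nu$.

## III. Preliminaries

The following facts are standard [3]. The mean restricts to a homeomorphism of $cl(\mathcal E)$ onto $M$. The pm in $cl(\mathcal E)$ whose mean lies in the relative interior of a face $F$ has support $f^{-1}(F)$. For nonempty $A\subseteq Z$ let

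$$\Lambda_A(\theta)=\ln\sum\nolimits_{z\in A}e^{\langle\theta,f(z)\rangle}\nu(z).$$

The gradient and the Hessian of $\Lambda_A$ are the mean and the covariance matrix of $f$ under $Q_\theta^A$. The gradient of $\Lambda_Z$ is a diffeomorphism of $\mathbb R^d$ onto the interior of $M$. With $\Lambda^*$ the convex conjugate of $\Lambda_Z$,

$$D(P\|\mathcal E)=D(P\|\nu)-\Lambda^*(\mu(P)).\tag{3}$$

The function $\Lambda^*$ is smooth in the interior of $M$, and its Hessian at $\mu(Q_\theta)$ is the inverse of the covariance matrix under $Q_\theta$.

*Remark 1.* The function $D(\cdot\|\mathcal E)$ is continuous and vanishes exactly on $cl(\mathcal E)$. Since $k\geqslant1$, this set is nowhere dense in $\mathcal P_Z$, so every local maximizer is critical. Replacing $\nu$ by $\nu'$ changes the function by at most $2\max_z|\ln\nu(z)-\ln\nu'(z)|$.

**Lemma 1.** *Let $P$ have support $A$ and a mean in the interior of $M$. If $P$ is a local maximizer of $D(\cdot\|\mathcal E)$ on $\mathcal P_A$ then it is a local maximizer in* (A).

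*Proof:* A pm near $P$ has the form $P'=(1-\varepsilon)P_1+\varepsilon P_2$, where $P_1\in\mathcal P_A$ is near $P$, $P_2\in\mathcal P_{Z\setminus A}$ and $\varepsilon\geqslant0$ is small. Since $\Lambda^*$ is Lipschitz near $\mu(P)$, (3) gives

$$D(P'\|\mathcal E)\leqslant D(P_1\|\mathcal E)+\varepsilon\ln\varepsilon+\gamma\varepsilon$$

with a constant $\gamma$. The last two terms have a nonpositive sum for small $\varepsilon$. ∎

For $u\in\mathcal K$ define a quadratic form on $\mathbb R^d$ by

$$q_u(\tau)=\sum\nolimits_zu(z)\langle\tau,f(z)\rangle^2 .$$

The numbers of positive and negative eigenvalues of a form are denoted by $n_+$ and $n_-$. For a simplicial family let

$$\chi(A)=\sum_{G\in\Delta,\ G\subseteq A}(-1)^{|G|}=\sum_j(-1)^j\dim\tilde H^{j-1}(\Sigma_A;\mathbb F).$$

## IV. Critical measures with a regular support

In this section $A$ is regular, $B=Z\setminus A$, and

$$g=\Lambda_A-\Lambda_B,\qquad\text{that is,}\qquad g(\theta)=\ln\frac{Q_\theta(A)}{Q_\theta(B)}.$$

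Then $\nabla g(\theta)=\mu(Q_\theta^A)-\mu(Q_\theta^B)$. The pairing of $Q_\theta^A$ with $Q_\theta^B$ in the next lemma is that of [15, Section 3].

**Lemma 2.** *The mapping $\theta\mapsto P=Q_\theta^A$ is a bijection from the zeros of $\nabla g$ onto the critical pm's with support $A$. At a zero, $u=Q_\theta^A-Q_\theta^B$ belongs to $\mathcal U$ and the Hessian of $g$ is $q_u$. The pm $P$ is nondegenerate if and only if $q_u$ is nonsingular, and then its index is $|A|-1-n_+(q_u)$.*

*Proof:* Let $P$ be critical with support $A$. By (A₁), $\Pi=tP+(1-t)\Pi^B$, where $t=\Pi(A)<1$ because $P\neq\Pi$. Hence $P$, $\Pi$ and $\Pi^B$ have the same mean, which is interior to $M$ by regularity. Thus $\Pi=Q_\theta$ for a unique $\theta$, and $\nabla g(\theta)=0$. Conversely, if $\nabla g(\theta)=0$ then $Q_\theta^A$ has the same mean as $Q_\theta$. It therefore projects to $Q_\theta$ and is critical. This proves the bijection.

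Let $C$, $C_A$ and $C_B$ be the covariance matrices under $Q_\theta$, $Q_\theta^A$ and $Q_\theta^B$. As the three means agree, $C=tC_A+(1-t)C_B$, and the Hessian $C_A-C_B$ of $g$ equals $q_u$. Therefore $C-C_A=-(1-t)q_u$.

By (3), the Hessian of the divergence on $T=\{v\in\mathbb R^A:v(A)=0\}$ is

$$H(v)=\sum\nolimits_{z\in A}\frac{v(z)^2}{P(z)}-\langle\mu(v),C^{-1}\mu(v)\rangle,$$

with $\mu$ extended linearly. Consider on $T\oplus\mathbb R^d$ the form

$$\sum\nolimits_{z\in A}\frac{v(z)^2}{P(z)}-2\langle\tau,\mu(v)\rangle+\langle\tau,C\tau\rangle.$$

Completing the square in $\tau$ shows that it is equivalent to $H\oplus C$. Its minimum over $v\in T$ is $\langle\tau,(C-C_A)\tau\rangle$, so it is also equivalent to the direct sum of $C-C_A$ and a positive definite form. It follows that $H$ and $q_u$ have the same nullity and that $n_-(H)=n_+(q_u)$. ∎

The next lemma shows that the bijection of [12] preserves the index of these measures. Its proof does not use regularity.

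**Lemma 3.** *Let $u\in\mathcal U$ have support $Z$, and let $A=s(u^+)$. The Hessian of $\overline D(\cdot\|\nu)$ on $\mathcal U$ at $u$ is the form $b(v)=\sum_zv(z)^2/u(z)$ restricted to $T_u=\{v\in\mathcal K:v(A)=0\}$. It is nonsingular if and only if $q_u$ is, and then it has $|A|-1-n_+(q_u)$ positive eigenvalues.*

*Proof:* Near $u$ the set $\mathcal U$ coincides with $u+T_u$, which gives the first assertion. On all of $\mathbb R^Z$, the form $b$ is nonsingular with $n_+(b)=|A|$. The $b$-orthogonal complement of $T_u$ consists of the products $uh$ with $h\in V\oplus\mathbb R1_A$, and $b(uh)=\sum_zu(z)h(z)^2$.

The functions $1$ and $1_A$ have the Gram matrix $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$, with one eigenvalue of each sign. Both are orthogonal to the functions $\langle\tau,f-\mu(u^+)\rangle$, on which the form is $q_u(\tau)$. Since $T_u$ and its complement have the same radical, the assertions follow. ∎

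**Lemma 4.** *The norm of $\nabla g$ is bounded away from zero outside a compact set.*

*Proof:* Otherwise $|\theta_n|\to\infty$ and $\nabla g(\theta_n)\to0$ for some sequence. Along a subsequence, $\mu(Q_{\theta_n}^A)$ and $\mu(Q_{\theta_n}^B)$ have a common limit $x\in\operatorname{conv}f(A)\cap\operatorname{conv}f(B)$. The mean $\mu(Q_{\theta_n})$ lies between these two means, so it also tends to $x$. Since $|\theta_n|\to\infty$, the point $x$ is on the boundary of $M$. This contradicts regularity. ∎

Thus $g$ satisfies the Palais–Smale condition and has a compact set of stationary points. The deformation and cell attachment theorems of Morse theory [14] apply to it.

**Lemma 5.** *If $R$ exceeds all stationary values of $g$ then $\{g\geqslant R\}$ and $\Sigma_A$ have isomorphic cohomology.*

*Proof:* For $x\in M$, let $\phi(x)$ be the probability of $A$ under the pm in $cl(\mathcal E)$ with mean $x$. The function $\phi$ is continuous, and $\phi^{-1}(1)=\Sigma_A$. By compactness, the relatively open sets

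$$W_r=\{x\in M:\phi(x)>(1+e^{-r})^{-1}\},\qquad r\geqslant R,$$

form a neighborhood base of $\Sigma_A$.

Each $W_r$ is a possibly empty manifold with boundary. Its inclusion of the interior is a homotopy equivalence, and the interior is the image of $\{g>r\}$ under $\nabla\Lambda_Z$. By Lemma 4 and the gradient flow, the inclusions $\{g>r'\}\subseteq\{g>r\}\subseteq\{g\geqslant R\}$ are homotopy equivalences for $r'\geqslant r\geqslant R$. Hence the cohomology of $\{g\geqslant R\}$ is the direct limit of the cohomologies of the sets $W_r$.

The set $\Sigma_A$ is a subcomplex of $M$, so it has arbitrarily small neighborhoods that deformation retract onto it. The direct limit is therefore its cohomology. ∎

## V. Rational families

In this section $\mathcal E$ is rational with denominator $w$, and $\omega(x)=\prod_{z\in Z}(x-z)$. By Lagrange interpolation, $\sum_zp(z)/\omega'(z)=0$ for every polynomial $p$ of degree at most $N-2$. Comparing dimensions, $\mathcal K$ consists of the signed measures

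$$u_p(z)=\frac{w(z)\,p(z)}{\omega'(z)},\qquad\deg p\leqslant k-1.\tag{4}$$

**Lemma 6.** *For every $\nu$, there are finitely many critical pm's.*

*Proof:* Fix a support $A$. The zeros of $\nabla g$ form a compact real analytic set, by Lemma 4. If it is infinite then, by the curve selection lemma [8], it contains a nonconstant analytic arc $\theta(s)$. Along the arc $g$ is constant, so $\Lambda_A$ and $\Lambda_B$ have the same increments. Therefore the signed measures $Q^A_{\theta(s)}-Q^B_{\theta(s)}=u_{p_s}$ satisfy

$$u_{p_s}=u_{p_0}e^{h_s},\qquad h_s=\langle\theta(s)-\theta(0),f\rangle-\Lambda_A(\theta(s))+\Lambda_A(\theta(0)).$$

Write $h_s=r_s/w$ with $\deg r_s\leqslant d$. Differentiation in $s$ shows that the polynomial $w\dot p_s-p_s\dot r_s$ vanishes on $Z$. Its degree is at most $d+k-1=N-2$, so it vanishes identically. Integrating in $s$,

$$p_s(x)=p_0(x)\,e^{r_s(x)/w(x)}$$

for all complex $x$ with $w(x)\neq0$. Since $p_0\ne0$, the exponential of the rational function $r_s/w$ is rational. Hence $r_s/w$ has no pole on the Riemann sphere and is constant. This forces $\theta(s)=\theta(0)$, a contradiction. ∎

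**Lemma 7.** *Let $w\geqslant0$ on $\mathbb R$ and $m=\lfloor d/2\rfloor$. If $u\in\mathcal K$ and $q_u$ is nonsingular then $m\leqslant n_+(q_u)\leqslant d-m$.*

*Proof:* There is a complex polynomial $r$ of degree at most $m$ with $w=|r|^2$ on $\mathbb R$. Let $L$ be the space of the functions $p/r$ on $Z$, where $p$ is a complex polynomial of degree at most $m$. It has dimension $m+1$ and contains the constants. It lies in the complexification $V_{\mathbb C}$ of $V$, because $p/r=p\bar r/w$.

For $h=p/r$, the function $|h|^2=p\bar p/w$ belongs to $V$. Hence the Hermitian form $\sum_zu(z)|h(z)|^2$ vanishes on $L$. On $V_{\mathbb C}$ modulo constants this form is the Hermitian extension of $q_u$, and it vanishes on an $m$-dimensional subspace. Therefore $n_+(q_u)$ and $n_-(q_u)$ are both at most $d-m$. They add up to $d$. ∎

For $d=2m$, the complex $\Delta$ is the boundary of a cyclic polytope, whatever $w$ is. The Betti numbers of its ideal are known [16]. Only the following count is needed here.

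**Lemma 8.** *If $d=2m$ and $\emptyset\neq A\subsetneq Z$ then $\chi(A)=(-1)^m\binom{a(A)-1}m$.*

*Proof:* Let $\kappa(G)$ be the least number of pairs of adjacent points that cover $G\subseteq Z$. By Gale's evenness condition [17, Theorem 0.7], $G\in\Delta$ if and only if $\kappa(G)\leqslant m$.

On subsets of $A$, the number $\kappa$ is additive over the arcs of $A$. Consider the sum of $(-1)^{|G|}t^{\kappa(G)}$ over the subsets $G$ of an arc with at least two points. If $G$ contains the first point then adding or deleting the second one does not change $\kappa(G)$. These terms cancel, so the first point can be removed from the arc. By induction the sum is $1-t$.

The sum over all $G\subseteq A$ is thus $(1-t)^{a(A)}$, and

$$\chi(A)=\sum_{j\leqslant m}(-1)^j\binom{a(A)}j=(-1)^m\binom{a(A)-1}m.\qquad∎$$

## VI. Proofs of the main results

*Proof of Theorem 1:* Fix a regular $A$ and regard $\nabla g$ as a function of $\theta$ and $\ln\nu$. At a zero, with $x=\mu(Q_\theta)$, its derivative with respect to $\ln\nu(z)$ is a nonzero multiple of $f(z)-x$. These vectors span $\mathbb R^d$. By Sard's theorem in its parametric form, all zeros of $\nabla g$ are nondegenerate for almost all $\nu$. By Lemma 2, and since there are finitely many sets $A$, almost all $\nu$ are generic.

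Suppose that all stationary points of $g$ are nondegenerate. This includes the case when there are none. By Lemma 4 they are finite in number. For large $R$, Morse theory applied to $-g$ shows that $\mathbb R^d$ arises from $\{g\geqslant R\}$, up to homotopy, by attaching a cell of dimension $n_+(q_u)$ for each of them. By Lemma 5,

$$H^j(\mathbb R^d,\{g\geqslant R\})\cong\tilde H^{j-1}(\Sigma_A).$$

The Morse inequalities read

$$\sum_{\nabla g(\theta)=0}t^{\,n_+(q_u)}=\sum_j\dim\tilde H^{j-1}(\Sigma_A)\,t^j+(1+t)\rho_0(t),\tag{5}$$

where $\rho_0$ has nonnegative coefficients. In particular, if there is no stationary point then all $\beta_{i,A}$ vanish. By Lemma 2, the left side of (5) has degree at most $|A|-1$, and the substitution $j=|A|-1-i$ turns (5) into (1). ∎

*Proof of Theorem 2:* If $G\in\Delta$ then a pm in $\mathcal P_G$ is the only pm with its mean, whence $\mathcal P_G\subset cl(\mathcal E)$. Let $A$ be a minimal non-face. It has at most $d+1<N$ elements. The divergence vanishes on the relative boundary of $\mathcal P_A$. A pm with support $A$ has its mean in the interior of $M$, so its projection has support $Z$ and its divergence is positive. The maximum over $\mathcal P_A$ is therefore attained at a pm with support $A$. By Lemma 1, this pm is a local maximizer.

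Fix a facet $G$ of $\Delta$, so that $|G|=d$ and $|Z\setminus G|=k+1$. For each $z\notin G$, the set $G\cup\{z\}$ contains a minimal non-face, which must contain $z$. This gives $k+1$ local maximizers.

If $\emptyset\neq J\subsetneq Z\setminus G$ then, by inclusion and exclusion,

$$\sum_{G'\subseteq G}(-1)^{|G\setminus G'|}\chi(J\cup G')=\sum_{G''\in\Delta,\ G\subseteq G''\subseteq J\cup G}(-1)^{|G''|}=(-1)^d.$$

Hence $\chi(A)\neq0$ for some $A$ with $A\setminus G=J$. By Theorem 1, this set is the support of a critical pm. There are $2^{k+1}-2$ choices of $J$.

The bound on the indices rests on a known estimate for monomial ideals, see [6], whose proof is short in this case. Localize the minimal free resolution of $\mathbb F[x_z:z\in Z]/I_\Delta$ at the minimal prime $(x_z:z\notin G)$. The result resolves the residue field of a regular local ring of dimension $k+1$. Comparison with the Koszul complex gives $\sum_A\beta_{i,A}\geqslant\binom{k+1}{i+1}$. Since $\Sigma_Z$ is to be read here as the boundary of $M$, a $(d-1)$-sphere, the degree $Z$ contributes only when $i=k$. Theorem 1 now gives the bound.

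For sharpness, let $f$ map a set $Y$ of $d+1$ points to the vertices of a simplex, and the other $k$ points to its barycenter. There are three cases for a support $A$.

- If $A$ and $B$ both meet $Y$ then the barycentric coordinates of $\mu(Q_\theta^A)$ are larger on $A\cap Y$ than on $B\cap Y$. The reverse holds for $\mu(Q_\theta^B)$, so $\nabla g$ has no zero.
- If $A\cap Y=\emptyset$ then $\nabla g$ has a single zero, where the Hessian is negative definite. The index is $|A|-1$.
- If $A\supseteq Y$ then $\nabla g$ has a single zero, where the Hessian is positive definite. The index is $|A\setminus Y|$.

Thus every $\nu$ is generic, and for $0\leqslant i<k$ exactly $\binom k{i+1}+\binom ki=\binom{k+1}{i+1}$ critical pm's have index $i$. No other index occurs. ∎

*Proof of Theorem 3:* Finiteness is Lemma 6. It implies that every local maximizer $P$ is strict, because nearby pm's with the same divergence would be local maximizers too. Let $A=s(P)$, and take a small compact neighborhood of $P$ in the relative interior of $\mathcal P_A$. By Remark 1, for all $\nu'$ near $\nu$ the maximum of $D(\cdot\|\mathcal E_{\nu',f})$ over this neighborhood is attained in its interior. By Lemma 1, it is attained at a local maximizer. For generic $\nu'$ the index of that maximizer is zero. Lemmas 2 and 7 then give $m\leqslant|A|-1\leqslant d-m$, which proves the assertion on atoms.

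Let $d=2m$, and let $\nu$ be generic at first. By Lemma 7, $n_+(q_u)=m$ at every zero of $\nabla g$, so the left side of (5) is a multiple of $t^m$. A nonzero $(1+t)\rho_0(t)$ has two consecutive positive coefficients, hence $\rho_0=0$. This gives $c_{i,A}=\beta_{i,A}$. Putting $t=-1$ and using Lemma 8, the number of zeros is $\binom{a(A)-1}m$. There are $2\binom N{2a}$ sets with $a$ arcs, which yields (2).

Now let $\nu$ be arbitrary. To prove the upper bound in (ii), it suffices to show that each zero $\theta_0$ of $\nabla g$ persists under small changes of $\nu$. Take a small closed ball around $\theta_0$ that contains no other zero. For $\nu'$ in a connected open neighborhood $O$ of $\nu$, the gradient has no zero on the boundary of the ball, and its Brouwer degree $\delta$ on the ball is constant. For generic $\nu'\in O$ all Hessians at the zeros have determinant of sign $(-1)^m$, so the ball contains exactly $|\delta|$ zeros.

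It remains to see that $\delta\neq0$. The polynomial $u\mapsto\det q_u$ does not vanish identically on $\mathcal K$, since nondegenerate critical pm's exist by Theorems 1 and 2. Hence there is $u'\in\mathcal U$ arbitrarily close to $u=Q_{\theta_0}^A-Q_{\theta_0}^B$ with $q_{u'}$ nonsingular. The measure $\nu'=\nu u'/u$ then belongs to $O$. For this measure, the difference of the two conditioned pm's at $\theta_0$ is $u'$, so $\theta_0$ is a nondegenerate zero. By the implicit function theorem, the ball contains a zero for all measures near $\nu'$, and some of these are generic. Thus $\delta\ne0$. Using disjoint balls around all the zeros and one generic measure close to $\nu$ proves (ii).

For (i), the support $A$ of a local maximizer has $m+1$ elements. By (ii), $a(A)=m+1$, which means that $A$ has no adjacent points, and $A$ supports only one critical pm. Conversely, such a set is a minimal non-face, by the description of $\Delta$ in the proof of Lemma 8. Theorem 2 provides a local maximizer on it. The number in (i) is the classical count of these subsets of a cycle. ∎

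*Proof of Theorem 4:* In both cases $\Delta$ is the boundary of the cyclic polytope. Theorem 3, applied to a polynomial family with the same complex, shows that $\tilde H^{m-1}(\Sigma_A)$ has dimension $\binom{a(A)-1}m$. By (5), for generic $\nu$ the critical pm's with $n_+(q_u)=m$ are already as many as (2).

It is therefore enough to find $u\in\mathcal K$ such that $q_u$ is nonsingular and $n_+(q_u)\neq m$. Indeed, no coordinate vanishes identically on $\mathcal K$, so after a perturbation and scaling $u$ belongs to $\mathcal U$ and has support $Z$. For $\nu=|u|$ and $A=s(u^+)$, the point $\theta=0$ is then a nondegenerate zero of $\nabla g$. It persists, with the same $n_+$, for all measures near $\nu$.

In the rational case, one may replace $Z$ by $d+3$ of its points and extend $u$ by zero afterwards. For real $y\notin Z$ take $u=u_p$ in (4) with $p(x)=x-y$, and let $v=u_1$. Lemma 3 applies to a positive multiple of $u$. The line $T_u$ is spanned by $v-cu$ for some $c$. Since $v(Z)=u(Z)=0$,

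$$b(v-cu)=b(v)=\sum_z\frac{w(z)}{\omega'(z)(z-y)}=-\frac{w(y)}{\omega(y)}.$$

The polynomial $w$ changes sign at some $\xi\notin Z$. When $y$ passes $\xi$, the set $s(u^+)$ does not change while the last expression changes sign. By Lemma 3, $q_u$ is nonsingular on both sides of $\xi$ and $n_+(q_u)$ takes two different values. One of them is not $m$.

In the case of a polygon, suppose that no $q_u$ is positive definite. Separate the linear space $\{q_u:u\in\mathcal K\}$ from the open cone of positive definite matrices. This gives a nonzero positive semidefinite matrix $S$ with $\sum_zu(z)\langle f(z),Sf(z)\rangle=0$ for all $u\in\mathcal K$. Then $\langle f,Sf\rangle\in V$, so $f(Z)$ lies on a conic with quadratic part $S$. The conic contains five points, no three of them collinear. It is thus an ellipse or a parabola, which is excluded. Hence $n_+(q_u)=2$ for some $u$. ∎

## VII. Examples

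For the binomial family of [12], $Z=\{0,1,2,3\}$, $f(z)=z$, $\nu(z)=\binom3z$, and $I_\Delta=(x_1,\,x_2,\,x_0x_3)$. The three generators account for the three local maximizers found there, and Theorem 2 shows that no other $\nu$ has fewer. The three Koszul relations force critical pm's on $\{1,2\}$, $\{0,1,3\}$ and $\{0,2,3\}$. Two more critical pm's come from $u=\pm\frac14(1,-3,3,-1)$. They are degenerate, since $q_u=0$, and no syzygy has their supports as its degree.

For $d=2$, Theorem 3 covers the discrete normal families, $f(z)=(z,z^2)$, and the discrete von Mises families, $f(z)=(\cos z,\sin z)$. For every $\nu$ there are exactly $N(N-3)/2$ local maximizers, one on each diagonal of the polygon $M$. For generic $\nu$ there are $(N-4)2^{N-2}+2$ critical pm's. If $N=6$ then $9$, $16$ and $9$ of them have index $0$, $1$ and $2$, respectively. If the polygon is regular and $\nu$ is uniform then, by uniqueness and reflection symmetry, the local maximizers are precisely the uniform pm's on pairs of nonadjacent vertices.

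Theorem 2 fails for families that are not simplicial. Divide $Z$ into $k\geqslant2$ blocks $Z_j$ of size two, and let $f$ map the blocks to the vertices of a simplex. Then

$$D(P\|\mathcal E)=\sum\nolimits_jP(Z_j)\,D(P^{Z_j}\|\nu^{Z_j}).$$

If the $2k$ conditional probabilities $\nu^{Z_j}(z)$ are distinct, the only local maximizer is the point mass at the state where this probability is smallest. For such families, and for other non-simplicial ones such as most hierarchical models, the results above concern only the regular supports.
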